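# Estimating peer effects in noisy, low-rank networks at any diverging degree

Claude

*Autonomous unpublished manuscript*

> Network smoothing estimates peer effects by replacing a mismeasured network with an estimate of its low-rank expectation. Hayes and Levin (2026) obtain normal limits under conditions that, for binary networks, require degrees above $\sqrt n$. We construct an estimator with the same limit that needs only a diverging degree. It uses one symmetric measurement of the network, with unknown false positive rate, false negative rate and noise distribution. It does not need to know whether influence travels over realized or expected edges. We also prove that smoothing fails below degree $\sqrt n$ even when the expected adjacency matrix is known, and that at bounded degree no estimator attains this limit throughout the model.

## 1 Introduction

Social network data are usually both sparse and inaccurate. Sparsity makes the errors hard to average away, since each person contributes few ties. It also makes a person's realized peers differ appreciably from their expected peers.

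We study the model of Hayes and Levin (2026),
$$
Y_i=\beta_0+W_i^\top\beta_w+X_i^\top\beta_x+\beta_y\sum_{j\ne i}\frac{A_{ij}}{d_i}Y_j+\varepsilon_i . \tag{1}
$$
Here $W_i\in\mathbb R^p$ is observed, $X_i\in\mathbb R^d$ is latent, $\mathbb E A_{ij}=X_i^\top X_j$, and $d_i=\sum_jA_{ij}$. The analyst sees a noisy version $N$ of $A$. Hayes and Levin show that contagion over $A$ is asymptotically equivalent to contagion over $\mathbb EA$, so that a spectral estimate of $\mathbb EA$ can stand in for the true network. With expected edge weights of order one, all of their theorems require edge variances $o(\sqrt n)$.

We obtain the same limiting distribution with edge variances $o(n)$, and show that this order cannot be improved. The true network may be Bernoulli, Poisson, equal to its expectation, or any weighted network in the range they treat. In the new range the two contagion models are no longer equivalent, so a better estimate of $\mathbb EA$ would not be enough.

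Our starting point is that multiplying (1) by $d_i$ makes it linear in the edges. Noise then averages out, provided that no noisy entry is multiplied by itself. Instruments must be built from the same network, so such products do arise. If edges take the values $0$ and $\tau$, however, then for any function $h$,
$$
A_{ij}\,h(A)=A_{ij}\,h(A\text{ with entry }ij\text{ set to }\tau). \tag{2}
$$
The right side uses entry $ij$ only once. The correct value of $\tau$ depends on the unknown error rates and on the unknown form of contagion. We estimate it from the correlation of residuals across reported ties.

### Notation

Tuples of vectors denote stacked columns. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. The positive constants $c,C$ do not depend on $n$ and may differ between occurrences. We write $Z_n=\Omega_p(a_n)$ if $a_n/Z_n=O_p(1)$. Dependence on $n$ is usually suppressed.

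## 2 Related work

The closest work is Hayes and Levin (2026), from which we take the model and the benchmark covariance. Zhang, Ye and Huang (2026) study contagion over edge probabilities in a logistic latent space model, and their normal limit also requires degrees above $\sqrt n$. Li and Lunde (2026) prove central limit theorems for mean outcomes at logarithmic degrees, without estimating the autoregressive coefficient.

A second line of work adjusts for latent homophily in an exactly observed network. Nath, Warren and Paul (2022) and Paul and Nath (2024) correct for embedding error. Chang and Paul (2024) reach polylogarithmic degrees in a longitudinal model whose latent term vanishes as the network becomes sparse. In (1) that term stays of order one. Cai (2022) and Li, Chakraborty and Lunde (2025) debias regressions on statistics of sparse networks.

On mismeasured links, Lewbel, Qu and Tang (2025) transform the reported network to have conditional mean $A$, and choose instruments whose errors are independent of those in the regressor. We use both ideas. Their method needs no model of link formation, but it requires two measurements or one unsymmetrized measurement. Boucher and Houndetoungan (2025) require an estimate of the network's distribution, and Li, de Paula and Wang (2026) exploit low-rank plus sparse structure under dense measurement error. Chang, Kolaczyk and Yao (2022) use products over distinct dyads to estimate subgraph counts from noisy networks, as we do.

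Several other ingredients are established. Deleting an observation from its own instrument is the idea behind jackknife instrumental variables (Angrist, Imbens and Krueger, 1999). Quadratic residual moments come from Kelejian and Prucha (1999) and Lee (2007). Egami and Tchetgen Tchetgen (2024) control homophily with two proxies. Estimating a reciprocal by a geometric series of independent factors is a Monte Carlo device (Lyne et al., 2015). Our pilot estimate follows Srebro and Shraibman (2005) and Guédon and Vershynin (2016), and our variance bounds are subgraph calculations in the style of Bickel, Chen and Levina (2011). To our knowledge, the use of (2) with an estimated $\tau$, and the resulting limit theorem, are new.

## 3 Models and Estimators

### 3.1 Setup

We condition on $X$ and $W$, and take the dimension $d$ as known. Let $P=XX^\top$ have nonnegative entries, and put
$$
\delta_i=\frac1n\sum_jP_{ij},\qquad \tilde G_{ij}=\frac{P_{ij}}{n\delta_i},\qquad G_{ij}=\frac{A_{ij}}{d_i}.
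$$
The row of $G$ for an isolated node is zero. The data are $(Y,W,N)$.

### 3.2 Models of Contagion and Measurement

**Definition 1** (Noisy low-rank network model). The matrices $A$ and $N$ are symmetric with zero diagonal. The pairs $(A_{ij},N_{ij})$, $i<j$, are independent, and
$$
A_{ij}\ge0,\qquad \mathbb EA_{ij}=P_{ij},\qquad \mathbb E[N_{ij}\mid A_{ij}]=a+bA_{ij},
$$
where $a\in\mathbb R$ and $b>0$ are unknown and may depend on $n$. Define
$$
\nu_n=1+\max_{i<j}\mathbb E\Big(\frac{N_{ij}-a}{b}\Big)^2,\qquad
\gamma_n=\min_{t\ge0}\max_{i<j}\mathbb E\big[A_{ij}|A_{ij}-t|\big],
$$
and let $\tau$ attain the minimum.

We will require $\nu_n=o(n)$ and $\gamma_n=o(\sqrt n)$. Taking $t=0$ shows that $\gamma_n\le\max\mathbb EA_{ij}^2\le\nu_n$. The model includes the following cases.

**Peer contagion.** Let $\rho A_{ij}$ be Bernoulli or Poisson with mean $\rho P_{ij}$. The rescaling by $\rho$ does not change $G$. Taking $t=1/\rho$ gives $\gamma_n=0$ or $\gamma_n\le\max P_{ij}^2$, respectively. If the network is observed exactly, the requirement is $n\rho\to\infty$.

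**Latent contagion.** Let $A_{ij}=P_{ij}$ for $i\neq j$, so that $\gamma_n=O(1)$. If $N_{ij}\sim\mathrm{Bernoulli}(\rho P_{ij})$, the requirement is again $n\rho\to\infty$.

**Misclassified edges.** Report a Bernoulli network with false positive rate $p_0$ and false negative rate $p_1$, where $p_0+p_1\le1-c$. Then $a=p_0$, $b=(1-p_0-p_1)\rho$ and $\nu_n=O((p_0+\rho)/\rho^2)$. When $p_0=O(\rho)$, the requirement is still $n\rho\to\infty$.

**Additive noise.** In any of these cases, one may add to $N/b$ independent, centered, heteroskedastic noise of variance $o(n)$. No tail condition is needed.

### 3.3 Identification

Define
$$
\mu=(I-\beta_y\tilde G)^{-1}(\beta_0\mathbf 1+W\beta_w+X\beta_x),\qquad \bar\mu=\tilde G\mu,
$$
$$
z_i=(1,W_i,X_i,\bar\mu_i),\qquad \Sigma=\frac1n\sum_iz_iz_i^\top .
$$
We assume that $\Sigma$ is well conditioned. The matrix $\sigma^2\Sigma^{-1}$, where $\sigma^2=\mathbb E\varepsilon_i^2$, is the asymptotic covariance in Theorems 2 and 3 of Hayes and Levin (see Remark 1).

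### 3.4 Estimators

The estimator has one tuning parameter $\eta=\eta_n$, which tends to zero slowly. Put
$$
m=\lfloor\sqrt{\log(1/\eta)}\rfloor,\qquad s=\lceil n/m^2\rceil .
$$
Draw disjoint node sets $\mathcal B_1,\dots,\mathcal B_{m+2}$ of size $s$ uniformly at random. Let $\mathcal I$ contain the remaining $n-o(n)$ nodes.

**Definition 2** (Pilot embedding). Let
$$
\mathcal K=\{K\in\mathbb R^{s\times s}:K\succeq0,\ K\mathbf 1=0,\ K_{jj}\le1\text{ for all }j\}.
$$
For $r=1,2$, form $N_r^\circ$ from the $\mathcal B_r\times\mathcal B_r$ block of $N$ by centering its off-diagonal entries at their average. Put
$$
L=\sqrt m\,s^{-2}\max_{K\in\mathcal K}\langle N_1^\circ,K\rangle .
$$
Let $\hat K_r$ be the Frobenius projection of $N^\circ_r$ onto $L\mathcal K$. Write its rank-$d$ truncated eigendecomposition as $\hat U_r\hat S_r\hat U_r^\top$, and put $V^{(r)}=s\hat U_r\hat S_r^{-1/2}$, with rows $V_k$, $k\in\mathcal B_r$. Partition
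$$
H=s^{-2}[\mathbf 1\ \ V^{(1)}]^\top N_{\mathcal B_1\mathcal B_2}[\mathbf 1\ \ V^{(2)}]
$$
into blocks of sizes $1$ and $d$, and set $\hat a=H_{11}-H_{12}H_{22}^{-1}H_{21}$. Finally, let $M_{ij}=N_{ij}-\hat a$ for $i\ne j$, and $M_{ii}=0$.

**Definition 3** (Proxies and instruments). For $i\in\mathcal I$, put
$$
\hat X_i=\frac1s\sum_{k\in\mathcal B_1}M_{ik}V_k,\qquad
\check X_i=\frac1s\sum_{k\in\mathcal B_2}M_{ik}V_k,\qquad
\pi_{ik}=\prod_{r=1}^k\Big(1-\frac1{sL}\sum_{l\in\mathcal B_{r+2}}M_{il}\Big),
$$
$$
u_i=\frac1L\sum_{k=0}^m\pi_{ik},\qquad v_i=\frac1{L^2}\sum_{k=0}^m(k+1)\pi_{ik},\qquad
h_i=(u_i,\ u_iW_i,\ u_i\check X_i,\ v_i\check X_i).
$$
Let $h_{ij}(t)$ be $h_i$ computed with $M_{ij}$ replaced by $t$. Let $\hat X_{ij}$ be $\hat X_i$ computed with $M_{ij}$ replaced by $0$. Set
$$
z_{ij}=(1,W_i,\hat X_{ij},Y_j),\qquad r_{ij}(\theta)=Y_i-z_{ij}^\top\theta .
$$

When $b=1$, the quantities $u_i$ and $v_i$ approximate $1/\delta_i$ and $1/\delta_i^2$. They do so without squaring any entry of $M$. Below, $\sum_{ij}$ runs over $i\in\mathcal I$ and all $j\ne i$.

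**Definition 4** (Edge substitution estimator). Put $\hat\omega=n^{-1}\sum_{i\in\mathcal I}\check X_iY_i$, and let $\Gamma$ be the block diagonal matrix $\operatorname{diag}(I_{1+p+d},\hat\omega^\top)$. Define
$$
J(t)=\frac1{n^2}\sum_{ij}M_{ij}h_{ij}(t)z_{ij}^\top,\qquad
\hat\theta(t)=(\Gamma J(t))^{-1}\Gamma\,\frac1{n^2}\sum_{ij}M_{ij}h_{ij}(t)Y_i .
$$
To choose $t$, define
$$
e_{il}(\theta,t)=\frac1n\Big(\sum_{j\ne l}M_{ij}r_{ij}(\theta)+t\,r_{il}(\theta)\Big),\qquad
q(\theta,t)=\frac1{n^2}\sum_{i\ne l\in\mathcal I}M_{il}\,e_{il}(\theta,t)\,e_{li}(\theta,t).
$$
Let $\hat\tau$ be the smallest minimizer of $|q(\hat\theta(t),t)|$ on $[0,\eta nL]$, and put $\hat\theta=\hat\theta(\hat\tau)$. With
$$
R_1=\frac1n\sum_{i\in\mathcal I}\check X_i\hat X_i^\top,\qquad R_2=\frac1{n^2}\sum_{i\ne l\in\mathcal I}M_{il}\check X_i\check X_l^\top,
$$
the estimators are
$$
\hat\beta=\big(\hat\theta_0,\ \hat\theta_w,\ (R_1^\top R_2^{-1}R_1)^{1/2}\hat\theta_x,\ \hat\theta_y\big),\qquad
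\hat\sigma^2=\frac{\sum_{ij}M_{ij}Y_ir_{ij}(\hat\theta)}{\sum_{ij}M_{ij}} .
$$
If any step is undefined, return zero. The proofs show that this has probability tending to zero.

### 3.5 Main Results

Our main theorem holds under three assumptions stated in the Appendix. They ask for a bounded, well-conditioned design, errors with four moments, and $\nu_n=o(n)$, $\gamma_n=o(\sqrt n)$.

**Theorem 1** (Edge substitution under peer or latent contagion). *Suppose that $Y$ follows (1) and $(A,N)$ follows Definition 1. Under Assumptions 1–3, there are random orthogonal $d\times d$ matrices $Q$ such that, with $Q_Z=\operatorname{diag}(1,I_p,\sqrt b\,Q,1)$,*
$$
\sqrt n\,(Q_Z\hat\beta-\beta)=\Sigma^{-1}\frac1{\sqrt n}\sum_{i=1}^nz_i\varepsilon_i+o_p(1).
$$
*Consequently $\sigma^{-1}\Sigma^{1/2}\sqrt n(Q_Z\hat\beta-\beta)\Rightarrow\mathcal N(0,I)$. The block of $\hat\sigma^2(\Gamma J(\hat\tau))^{-1}$ indexed by $(\beta_0,\beta_w,\beta_y)$ differs from that of $\sigma^2\Sigma^{-1}$ by $o_p(1)$.*

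The factor $\sqrt b$ only sets the units of the latent positions, and it equals one for additive noise. Confidence intervals for $\beta_y$ require no knowledge of $a$, $b$, $\tau$ or the noise law.

To compare conditions, note that Hayes and Levin assume bounded latent positions, so the eigenvalues and row sums of $P$ are $O(n)$. Their assumptions then imply the first three restrictions below.

| Result | Edge variance allowed |
|---|---|
| Their Theorems 2 and 3, by their Assumption 4 | $O(1/\log^2n)$ |
| Their Theorems 1 and 4, by their Assumption 1 | $o(\sqrt n/\log^2n)$ |
| Their Theorem 5, by their Assumption 9 | $o(\sqrt n)$ |
| Theorem 1 above | $o(n)$, with $\gamma_n=o(\sqrt n)$ |

Since $\gamma_n\le\nu_n$, our condition on $\gamma_n$ holds automatically in the first three rows.

The next result shows that smoothing cannot cover the new range. Let $\tilde\beta$ be the two-stage least squares smoothing estimator of Hayes and Levin, computed from the true $X$ and $\tilde G$.

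**Theorem 2** (Failure of smoothing). *Let $\rho A_{ij}\sim\mathrm{Bernoulli}(\rho P_{ij})$ with $1\le n\rho=o(\sqrt n)$. Suppose that $\max_i\|X_i\|\le C$, $\min_i\|X_i\|>0$, $X^\top X\succeq cnI$, and Assumption 2 holds. Let $p=1$, and let the $W_i$ be independent uniform signs, independent of $(A,\varepsilon)$. For fixed $\beta$ with $\beta_w\ne0$ and $0<\beta_y<1$,*
$$
\|\tilde\beta-\beta\|=\Omega_p\big(1/(n\rho)\big).
$$
*In particular, $\sqrt n\|\tilde\beta-\beta\|\to\infty$ in probability.*

Finally, the condition $\nu_n=o(n)$ is sharp.

**Theorem 3** (Necessity of a diverging degree). *Fix a positive sequence $\rho$. Consider all sequences of latent contagion models that satisfy Assumptions 1 and 2 and have $N_{ij}\sim\mathrm{Bernoulli}(\rho P_{ij})$.*

*(a) If $n\rho=O(1)$, no estimator satisfies $\sqrt n(\hat\beta_y-\beta_y)/\sqrt{\sigma^2(\Sigma^{-1})_{yy}}\Rightarrow\mathcal N(0,1)$ along every such sequence.*

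*(b) If $n\rho\to0$, no estimator of $\beta_y$ is $\sqrt n$-consistent along every such sequence.*

Appendices A–G prove Theorem 1. The strategy is to replace $M$ by $A$ in each estimating equation, use (2) to cancel the terms involving peers' outcomes, and then replace $A$ by $P$. Appendices H and I prove Theorems 2 and 3.

## 4 Discussion

For binary networks, smoothing breaks down below degree $\sqrt n$, but its limiting distribution remains attainable at every diverging degree. Throughout this range, a single estimable scalar accounts for the difference between contagion over realized and expected edges.

The condition on $\gamma_n$ excludes true networks that are both very sparse and heterogeneously weighted. We have not shown that this restriction is necessary. We also do not treat degree censoring or misclassification rates that vary across dyads. Finally, the results are asymptotic. The choices of $m$ and $s$ were made to simplify the proofs, and we have not studied finite-sample performance.

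## Appendix

We first state the assumptions. The design and $\beta$ may vary with $n$.

**Assumption 1** (Design). The dimensions $p\ge0$ and $d\ge1$ are fixed. We have $\|X_i\|,\|W_i\|,\|\beta\|\le C$, $|\beta_y|\le1-c$ and $\Sigma\succeq cI$. All $X_i$ are nonzero, and
$$
\lim_{t\downarrow0}\limsup_n n^{-1}\#\{i:\|X_i\|\le t\}=0 .
$$

The last condition holds almost surely for i.i.d. positions from a fixed law with no atom at zero.

**Assumption 2** (Errors). The $\varepsilon_i$ are i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$ and finite fourth moment. They are independent of $(A,N)$.

**Assumption 3** (Edges and tuning). We have $\eta\to0$, $\nu_n\le\eta^2n$ and $\gamma_n\le\eta\sqrt n$.

Such an $\eta$ exists exactly when $\nu_n=o(n)$ and $\gamma_n=o(\sqrt n)$. For example, $\eta=1/\log\log n$ covers the Bernoulli models of Section 3.2, with $p_0=O(\rho)$, whenever $n\rho\gg(\log\log n)^2$.

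We record some consequences. Since $P_{ij}\ge0$, we have $c\|X_i\|^2\le n^{-1}\sum_jP_{ij}^2\le C\|X_i\|\delta_i$. Hence
$$
c\|X_i\|\le\delta_i\le C,\qquad \tilde G_{ij}\le C\delta_j/n,\qquad n^{-1}\sum_i\delta_i^2\ge c,\qquad |\mu_i|+|\bar\mu_i|\le C. \tag{3}
$$
Some off-diagonal $P_{ij}$ is at least $c$, and $\tau P_{ij}\le\nu_n+\gamma_n$. Thus $\tau/n\le C\eta^2$. Also $\eta\ge n^{-1/2}$, because $\nu_n\ge1$.

We write $\Lambda$ for any quantity $m^{Cm}$, where $C$ may change between occurrences. Since $\eta\le e^{-m^2}$, we have $\Lambda\eta^c\to0$ for every $c>0$.

**Reduction to $a=0$ and $b=1$.** The columns of $V^{(r)}$ are orthogonal to $\mathbf 1$. Adding a constant to the off-diagonal entries of $N$ therefore adds that constant to $\hat a$ and leaves $L$, $V^{(r)}$ and $M$ unchanged.

Multiplying $N$ by $b$ multiplies $L$, $M$ and $\hat\tau$ by $b$. It multiplies $\hat X_i$ and $\check X_i$ by $b^{1/2}$, and $V^{(r)}$ and $\hat\beta_x$ by $b^{-1/2}$. The remaining coefficients and the variance block in Theorem 1 are unchanged. We may therefore assume $a=0$ and $b=1$ in Appendices A–G.

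### A Technical Results

We use three standard facts (Ledoux and Talagrand, 1991; Vershynin, 2018). Write $\|E\|_{\infty\to1}=\max_{x\in\{\pm1\}^s}\|Ex\|_1$, and let $\epsilon_j$ be independent uniform signs.

- *Grothendieck's inequality.* If $K\succeq0$ and all $K_{jj}\le1$, then $|\langle E,K\rangle|\le2\|E\|_{\infty\to1}$.
- *Symmetrization.* For independent integrable random functions $f_j$ on a finite set, $\mathbb E\max_x\sum_j(f_j(x)-\mathbb Ef_j(x))\le2\,\mathbb E\max_x\sum_j\epsilon_jf_j(x)$.
- *Contraction.* For fixed real functions $f_j$ on a finite set, $\mathbb E\max_x\sum_j\epsilon_j|f_j(x)|\le\mathbb E\max_x\sum_j\epsilon_jf_j(x)$.

The following bound is known (see Gittens and Tropp, 2009). We include its short proof.

**Lemma 1.** *Let $E$ be a symmetric $s\times s$ matrix with zero diagonal and independent centered upper entries of variance at most $\nu$. Then $\mathbb E\sup_{K\in\mathcal K}|\langle E,K\rangle|\le12s^{3/2}\sqrt\nu$.*

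*Proof.* The rows $E_j$ of the upper triangular part are independent. By symmetrization and contraction,
$$
\mathbb E\max_x\sum_j|E_j^\top x|\le\max_x\sum_j\mathbb E|E_j^\top x|+2\,\mathbb E\Big\|\sum_j\epsilon_jE_j\Big\|_1\le3s\sqrt{s\nu}.
$$
The lower triangular part obeys the same bound. Grothendieck's inequality finishes the proof. ∎

### B Estimating the Latent Subspace

Let $\mathcal F$ be generated by the sets $\mathcal B_r$ and all pairs $(A_{ij},N_{ij})$ with $i,j\notin\mathcal I$. Let $\bar X_r$ be the average of the $X_k$ over $\mathcal B_r$, and $\bar X$ their average over all nodes. For $r=1,2$, put
$$
T_r=s^{-1}\sum_{k\in\mathcal B_r}V_kX_k^\top,\qquad D_r=\operatorname{diag}(1,I_p,T_r,1).
$$

**Lemma 2.** *There is an event $\mathcal E\in\mathcal F$, with probability tending to one, on which*
$$
c\sqrt m\le L\le C\sqrt m,\qquad \max_k\|V_k\|\le C\sqrt L,\qquad \|T_rT_r^\top-I\|\le\eta^{1/4},
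$$
$$
\max_r\|\bar X_r-\bar X\|\le m^2/\sqrt n,\qquad |\hat a|\le\Lambda\eta/\sqrt n .
$$

*Proof.* A block average of bounded quantities has variance at most $C/s$. Chebyshev's inequality and a union bound give the claim for $\bar X_r$.

Fix $r\in\{1,2\}$. Let $X^\circ$ have rows $X_k-\bar X_r$, $k\in\mathcal B_r$, and put $K_0=X^\circ X^{\circ\top}$. The empirical covariance of all the $X_i$ is at least $cI$, because $\Sigma\succeq cI$. By the same sampling bound, with probability tending to one $K_0$ has exactly $d$ nonzero eigenvalues, all in $[cs,Cs]$.

Let $E$ be the off-diagonal part of $N-P$ on this block. Let $\bar N=O_p(1)$ be the average subtracted in Definition 2. For $K\in\mathcal K$, the constraint $K\mathbf 1=0$ gives
$$
\langle N_r^\circ-K_0,K\rangle=\langle E,K\rangle+\sum_j(\bar N-P_{jj})K_{jj}.
$$
Lemma 1 and $\nu_n/s\le m^2\eta^2$ therefore give
$$
\sup_{K\in\mathcal K}|\langle N_r^\circ-K_0,K\rangle|=O_p(s^2m\eta). \tag{4}
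$$
Since $K_0/C\in\mathcal K$ and all entries of matrices in $\mathcal K$ are bounded by one, $\max_{K\in\mathcal K}\langle K_0,K\rangle$ has exact order $s^2$. This proves the claim for $L$.

It follows that $K_0\in L\mathcal K$ with probability tending to one. The projection inequality and (4) yield
$$
\|\hat K_r-K_0\|_F^2\le\langle N_r^\circ-K_0,\hat K_r-K_0\rangle=O_p(s^2m^{3/2}\eta).
$$
By Weyl's inequality, $\hat S_r\succeq csI$. The rows of $\hat U_r\hat S_r^{1/2}$ have norm at most $\sqrt L$, which gives the bound on $V_k$. Moreover $T_r=\hat S_r^{-1/2}\hat U_r^\top X^\circ$, so
$$
T_rT_r^\top-I=\hat S_r^{-1/2}\hat U_r^\top(K_0-\hat K_r)\hat U_r\hat S_r^{-1/2}=O_p(m^{3/4}\eta^{1/2}).
$$

Finally, condition on the node sets and on the entries within $\mathcal B_1$ and within $\mathcal B_2$. The mean of $H$ is
$$
\begin{pmatrix}\bar X_1^\top\\ T_1\end{pmatrix}\begin{pmatrix}\bar X_2&T_2^\top\end{pmatrix}.
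$$
This matrix is bounded, its lower right block is well conditioned, and the Schur complement of that block is zero. Each entry of $H$ has standard deviation at most $CL\sqrt{\nu_n}/s\le\Lambda\eta/\sqrt n$. The Schur complement is Lipschitz near the mean, so enlarging $\Lambda$ gives the claim for $\hat a$. ∎

### C Controlling the Responses

Put $\zeta=GY-\bar\mu$, so that $Y=\mu+\varepsilon+\beta_y\zeta$. Let $\alpha_i=\mathbb E[\zeta_i^2\mid A]^{1/2}$.

**Lemma 3.** *We have $\mathbb E[Y_i^4+\zeta_i^4\mid A]\le C$ and $n^{-1}\sum_i\delta_i\,\mathbb E\alpha_i\le C\eta$.*

*Proof.* The absolute row sums of $(I-\beta_yG)^{-1}$ are at most $1/(1-|\beta_y|)$. Minkowski's inequality gives the first claim.

For the second, observe that
$$
d_i\zeta_i=\beta_y\sum_jA_{ij}\zeta_j+f_i,\qquad f_i=\sum_jA_{ij}(\mu_j-\bar\mu_i+\varepsilon_j).
$$
Here $\mathbb Ef_i=-P_{ii}(\mu_i-\bar\mu_i)$ and $\operatorname{Var}f_i\le Cn\nu_n$. Minkowski's inequality gives
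$$
d_i\alpha_i\le|\beta_y|\sum_jA_{ij}\alpha_j+\mathbb E[f_i^2\mid A]^{1/2}.
$$
Summing over $i$ and using the symmetry of $A$, we obtain $(1-|\beta_y|)\,\mathbb E\sum_id_i\alpha_i\le Cn^2\eta$. The claim follows because $\alpha_i\le C$ and $\mathbb E|d_i/n-\delta_i|\le C\eta$. ∎

**Remark 1.** The oracle smoothing design is $\tilde Z=[\mathbf 1\ \ W\ \ X\ \ \tilde GY]$. The matrices $\tilde G$ and $\tilde GX$ have the same range, which contains $\mathbf 1$. Projection onto the instruments of Hayes and Levin, which include $W$, $X$ and $\tilde GX$, therefore fixes $\tilde Z$. By (3) and Lemma 3,
$$
\|\tilde GY-\bar\mu\|_\infty\le\frac Cn\Big(\|X^\top\varepsilon\|+\sum_j\delta_j|\zeta_j|\Big)=o_p(1).
$$
Hence $\tilde Z^\top\tilde Z/n=\Sigma+o_p(1)$, which identifies their asymptotic covariance with ours.

### D Controlling Averages over Trees

Through Appendix G we work on $\mathcal E$, and expectations are conditional on $\mathcal F$. Terms written $O(\cdot)$ or $o(\cdot)$ are $\mathcal F$-measurable. Their bounds are uniform over $\mathcal E$ and over node indices.

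Let $\mathsf T$ be a tree with $k$ vertices, where $2\le k\le Cm$. Call a map $\phi$ from its vertices to $\{1,\dots,n\}$ *admissible* if it sends the edges to distinct dyads, each made of two different nodes with at least one in $\mathcal I$. The map need not be injective. For a symmetric matrix $B$, let $B_\phi$ be the product of its entries over these dyads.

A *tree statistic* is a sum of at most $\Lambda$ expressions of the form
$$
F(B)=n^{-k}\sum_{\phi\text{ admissible}}c_\phi B_\phi .
$$
Each $c_\phi$ is a polynomial of degree at most two in the variables $\varepsilon_{\phi(x)},\zeta_{\phi(x)}$, $x\in\mathsf T$. Its coefficients are $\mathcal F$-measurable and bounded by $\Lambda$. The $c_\phi$, and in particular the outcomes, stay fixed when the argument $B$ changes. We write $F^0$ for the statistic with $\zeta$ set to zero. Vectors and matrices are treated entrywise.

**Lemma 4.** *Every tree statistic satisfies the following.*

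*(a) $F(A)=O_p(\Lambda)$ and $F(M)=F(A)+O_p(\Lambda\eta/\sqrt n)$.*

*(b) If no coefficient involves $\zeta$, then $F(A)=F(P)+O_p(\Lambda\eta/\sqrt n)$.*

*(c) In general, $F(A)=F^0(P)+O_p(\Lambda\eta)$.*

*Proof.* The moment bounds below can be summed, so it suffices to treat one tree. Lemma 3 gives $\mathbb E[c_\phi^2\mid A]\le\Lambda$. Since $A\ge0$ and $\mathbb EA_\phi\le C^k$, we obtain $\mathbb E|F(A)|\le\Lambda$.

Fix $\phi$, and suppose that $\phi'$ shares exactly $r\ge1$ dyads with it. The corresponding $r$ edges of $\mathsf T$ cover at least $r+1$ vertices, and $\phi'$ sends each of these into the image of $\phi$. There are thus at most $2^kk^kn^{k-r-1}$ such maps $\phi'$. For each of them, $\mathbb E N_\phi N_{\phi'}$ and $\mathbb EA_\phi A_{\phi'}$ are at most $C^k\nu_n^r$.

Given $(A,\varepsilon)$, the mean of $F(N)$ is $F(A)$. The conditional covariance of $N_\phi$ and $N_{\phi'}$ vanishes if they share no dyad. Otherwise it lies between $0$ and $\mathbb E[N_\phi N_{\phi'}\mid A]$, because $A\ge0$. Hence
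$$
\mathbb E(F(N)-F(A))^2\le\Lambda\sum_{r=1}^{k-1}\frac{\nu_n^r}{n^{r+1}}\le\frac{\Lambda\eta^2}n. \tag{5}
$$
The same argument applies to the statistic $F_D$ obtained by omitting the factors for a set $D$ of edges of $\mathsf T$. In particular $\mathbb E|F_D(N)|\le\Lambda$. Since
$$
F(M)-F(N)=\sum_{D\ne\emptyset}(-\hat a)^{|D|}F_D(N),
$$
Lemma 2 completes the proof of (a).

In (b) the coefficients are independent of $A$. The calculation (5) then applies with $(A,P)$ in place of $(N,A)$.

For (c), define the rooted counts $K_{xj}=n^{1-k}\sum_{\phi:\phi(x)=j}A_\phi$. Every vertex $x$ has a neighbor, so $\mathbb EK_{xj}\le\Lambda\delta_j$. The count above gives $\operatorname{Var}K_{xj}\le\Lambda\sum_{r=1}^{k-1}(\nu_n/n)^r\le\Lambda\eta^2$. By Cauchy–Schwarz, setting $\zeta=0$ changes $c_\phi$ by at most $\Lambda\sum_x\alpha_{\phi(x)}$ in conditional $L^1$ norm. Therefore
$$
\mathbb E\big[|F(A)-F^0(A)|\mid A\big]\le\frac\Lambda n\sum_{x,j}\alpha_jK_{xj}
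\le\frac\Lambda n\sum_j\delta_j\alpha_j+\frac\Lambda n\sum_{x,j}|K_{xj}-\mathbb EK_{xj}| .
$$
The right side is $O_p(\Lambda\eta)$ by Lemma 3 and the variance bound. Applying (b) to $F^0$ proves (c). ∎

### E Controlling the Instruments and the Design Matrix

To evaluate an expression *at $A$* or *at $P$* means to substitute that matrix for the off-diagonal entries of $M$, keeping $V^{(r)}$, $L$ and $Y$ fixed.

The sets $\mathcal B_r$ are disjoint, so no monomial of $h_i$ repeats an entry of $M$. Hence
$$
h_{ij}(t)=h_{ij}(0)+(t/n)\,\dot h_{ij},
$$
where neither $h_{ij}(0)$ nor $\dot h_{ij}$ involves $M_{ij}$. The instruments do not use $\mathcal B_1$, and $\hat X_{ij}$ uses only $\mathcal B_1\setminus\{j\}$.

Expanding the products now shows that $J(0)$, $J(\tau)$ and $\dot J=n^{-2}\sum_{ij}M_{ij}\dot h_{ij}z_{ij}^\top$ are tree statistics. The trees are stars centered at $i$, and the coefficients are bounded by $\Lambda$ because $n/s\le m^2$. The same holds with $Y_i$ or $(GY)_i$ in place of $z_{ij}$.

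Define
$$
\bar h_i=(1,\ W_i,\ T_2X_i,\ T_2X_i/\delta_i),\qquad \Gamma_0=\operatorname{diag}\big(I_{1+p+d},\ \mu^\top XT_2^{-1}/n\big).
$$
Both are bounded by (3), and $\Gamma_0\bar h_i=D_2z_i$.

**Lemma 5.** *We have $\Gamma=\Gamma_0+o_p(1)$ and*
$$
\frac1n\sum_{i\in\mathcal I}\|\delta_ih_i(P)-\bar h_i\|^2+\frac1n\sum_{i\notin\mathcal I}\|\bar h_i\|^2=o(1).
$$

*Proof.* At $P$ we have $\check X_i=T_2X_i$. Lemma 4(a) and (c) give
$$
\hat\omega=T_2\,n^{-1}\sum_{i\in\mathcal I}X_i(\mu_i+\varepsilon_i)+o_p(1).
$$
The first claim follows because $|\mathcal I|=n-o(n)$ and $T_2^\top-T_2^{-1}=o(1)$.

At $P$, each block average in $\pi_{ik}$ equals $X_i^\top\bar X_{r+2}=\delta_i+O(\Lambda/\sqrt n)$. Put $x_i=\delta_i/L$, which lies in $(0,1]$ for large $n$. Summing the two series gives
$$
\delta_iu_i(P)=1-(1-x_i)^{m+1}+O(\Lambda/\sqrt n),
$$
$$
\delta_i^2v_i(P)=1-(1-x_i)^{m+1}\big(1+(m+1)x_i\big)+O(\Lambda/\sqrt n).
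$$
Both expressions are bounded. Since $mx_i\ge c\sqrt m\|X_i\|$, they tend to one uniformly on $\{i:\|X_i\|>t\}$ for each $t>0$. The last condition of Assumption 1 and $|\mathcal I|=n-o(n)$ complete the proof. ∎

**Lemma 6.** *Uniformly over $t\in[0,\eta nL]$, we have $\Gamma J(t)=D_2\Sigma D_1^\top+o_p(1)$.*

*Proof.* Lemma 4(a) gives $J(t)-J(0)=(t/n)\dot J=O_p(\Lambda\eta)$ uniformly. At $P$, with $\zeta=0$,
$$
h_{ij}(0)=h_i(P)+O(\Lambda/n),\qquad z_{ij}=(1,W_i,T_1X_i,\mu_j+\varepsilon_j)+O(\Lambda/n).
$$
The terms involving $\varepsilon_j$ contribute $O_p(\Lambda/\sqrt n)$ to $J(0)$. Since $n^{-1}\sum_jP_{ij}\mu_j=\delta_i\bar\mu_i$, Lemma 4(a) and (c) yield
$$
J(0)=\frac1n\sum_{i\in\mathcal I}\delta_ih_i(P)(D_1z_i)^\top+O_p(\Lambda\eta).
$$
Now apply Lemma 5. ∎

### F Controlling the Estimating Equations

Put $\theta^*=D_1^{-\top}\beta$ and $r_{ij}=r_{ij}(\theta^*)$. Equation (1) gives $r_{ij}=\xi_{ij}+\beta_y\Delta_{ij}$, where
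$$
\xi_{ij}=\varepsilon_i+(T_1X_i-\hat X_{ij})^\top\theta_x^*,\qquad \Delta_{ij}=(GY)_i-Y_j .
$$
The term $\xi_{ij}$ does not involve $\zeta$, and at $P$ it equals $\varepsilon_i+O(\Lambda/n)$. For every node, isolated or not,
$$
\sum_jA_{ij}\Delta_{ij}=0. \tag{6}
$$

Let $g(t)=n^{-2}\sum_{ij}M_{ij}h_{ij}(t)r_{ij}$, so that
$$
\hat\theta(t)-\theta^*=(\Gamma J(t))^{-1}\Gamma g(t). \tag{7}
$$
Write $x=(t-\tau)/n$. For large $n$ the search interval contains $\tau$, and $|x|\le\Lambda\eta$ throughout it.

**Lemma 7.** *We have $g(t)=g(\tau)+x\dot g$, where*
$$
g(\tau)=\frac1n\sum_{i=1}^n\bar h_i\varepsilon_i+o_p(n^{-1/2}),\qquad \dot g=O_p\big(\Lambda(|\beta_y|+n^{-1/2})\big).
$$

*Proof.* By Lemma 4(a), evaluating $g(\tau)$ at $A$ changes it by $o_p(n^{-1/2})$. At $A$ we have $h_{ij}(\tau)-h_i=(\tau-A_{ij})\dot h_{ij}/n$. Equation (6) gives
$$
\frac1{n^2}\sum_{ij}A_{ij}h_{ij}(\tau)\Delta_{ij}=\frac1{n^3}\sum_{ij}A_{ij}(\tau-A_{ij})\dot h_{ij}\Delta_{ij}.
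$$
Here $\mathbb E[|\Delta_{ij}|\mid A]\le C$. Also $\dot h_{ij}$ is independent of $A_{ij}$, and $\mathbb E\|\dot h_{ij}\|\le\Lambda$. The expected norm of the right side is therefore at most $\Lambda\gamma_n/n=o(n^{-1/2})$.

Lemma 4(b) applies to the remaining part of $g(\tau)$, which involves $\xi_{ij}$. Since $(1+\tau)/n\le C\eta^2$, its value at $P$ is
$$
\frac1n\sum_{i\in\mathcal I}\big(\delta_ih_i(P)+O(\Lambda\eta^2)\big)\varepsilon_i+O(\Lambda/n).
$$
The weights are independent of $\varepsilon$. A variance calculation and Lemma 5 prove the first claim.

Finally, $\dot g=n^{-2}\sum_{ij}M_{ij}\dot h_{ij}(\xi_{ij}+\beta_y\Delta_{ij})$. The part involving $\Delta$ is $O_p(\Lambda|\beta_y|)$ by Lemma 4(a). The part involving $\xi$ is $O_p(\Lambda/\sqrt n)$ by Lemma 4(a) and (b) and the same variance calculation. ∎

It remains to control $\hat\tau$. When $\beta_y=0$ the outcomes carry no information about $\tau$, but Lemma 7 shows that only the product $\beta_y(\hat\tau-\tau)$ needs to be small.

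**Lemma 8.** *We have $\beta_y(\hat\tau-\tau)/n=O_p(\Lambda\eta/\sqrt n)$.*

*Proof.* Put $e_{il}=e_{il}(\theta^*,\tau)$. Define $\bar e_{il}$ and $w_{il}$ by the same formula, with $r$ replaced by $\xi$ and by $z$, respectively. Then
$$
e_{il}(\theta^*+y,\tau+nx)=e_{il}+xr_{il}-y^\top(w_{il}+xz_{il}).
$$
For $f,f'$ among the arrays $e,\bar e,r,\xi,\Delta,z,w$, define coordinatewise
$$
[f,f']=\frac1{n^2}\sum_{i\ne l\in\mathcal I}M_{il}f_{il}f'_{li}.
$$
A monomial of $f_{il}$ uses distinct dyads at $i$, and a monomial of $f'_{li}$ uses distinct dyads at $l$. Neither uses $\{i,l\}$. Thus $[f,f']$ is a tree statistic, built from two stars with joined centers. By Lemma 4(a), uniformly over $|x|,\|y\|\le1$,
$$
q(\theta^*+y,\tau+nx)=[e,e]+2x[e,r]+x^2[r,r]-2y^\top[e,w]+O_p(\Lambda)\|y\|(|x|+\|y\|). \tag{8}
$$

**Removing the peers' outcomes.** At $A$, equation (6) gives
$$
e_{il}-\bar e_{il}=\beta_y(\tau-A_{il})\Delta_{il}/n .
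$$
For each array $f$ above, evaluated at $A$, Lemma 3 gives
$$
\mathbb E\big[|\Delta_{il}|\,\|f_{li}\|\mid A\big]\le\Lambda\Big(1+\frac1n\sum_{j\ne i}A_{lj}+\frac1{n^2}\sum_{\substack{j\ne k\\ j,k\ne i}}A_{lj}A_{lk}\Big).
$$
The right side is independent of $A_{il}$ and has mean at most $\Lambda$. Hence $[e-\bar e,f]=O_p(\Lambda\gamma_n/n)$ at $A$. Together with Lemma 4(a), this lets us evaluate each bracket in (8) at $A$ and replace each occurrence of $e$ by $\bar e$ in turn. The cost is $O_p(\Lambda\eta/\sqrt n)$.

**Evaluating the brackets.** At $P$, with $\zeta=0$,
$$
\xi_{il}=\varepsilon_i+O(\Lambda/n),\qquad \bar e_{il}=(\delta_i+O(\eta^2))\varepsilon_i+O(\Lambda/n),\qquad \Delta_{li}=\bar\mu_l-\mu_i-\varepsilon_i .
$$
Also $w_{li}$ is a bounded $\mathcal F$-measurable vector plus a term of $L^2$ norm $O(\eta)$.

A sum $n^{-2}\sum_{i\ne l}c_{il}\varepsilon_i\varepsilon_l$ with bounded $\mathcal F$-measurable weights is $O_p(1/n)$. So $[\bar e,\bar e]$, $[\bar e,\xi]$ and $[\xi,\xi]$ are $O_p(\Lambda/n)$ at $P$, and Lemma 4(b) applies to all three.

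For $[\bar e,w]$ and $[\bar e,\Delta]$ we use Lemma 4(c) and Chebyshev's inequality. They give $[\bar e,w]=O_p(\Lambda\eta)$ and
$$
[\bar e,\Delta]=-\kappa+O_p(\Lambda\eta),\qquad \kappa=\frac{\sigma^2}{n^2}\sum_{i\ne l\in\mathcal I}P_{il}\delta_i=\frac{\sigma^2}n\sum_i\delta_i^2+o(1)\ge c .
$$
Recalling that $r=\xi+\beta_y\Delta$, we conclude that the brackets in (8) satisfy
$$
[e,e]=O_p(\Lambda\eta/\sqrt n),\qquad [e,r]=-\kappa\beta_y+O_p\big(\Lambda\eta(|\beta_y|+n^{-1/2})\big),
$$
$$
[r,r]=O_p\big(\Lambda(|\beta_y|+n^{-1/2})\big),\qquad [e,w]=O_p(\Lambda\eta).
$$

**Locating the minimizer.** By (7) and Lemmas 6 and 7, the vector $y=\hat\theta(t)-\theta^*$ satisfies $\|y\|\le O_p(\Lambda)(n^{-1/2}+|\beta_yx|)$ uniformly in $t$. In particular $|x|+\|y\|=O_p(\Lambda\eta)$. Substituting into (8) gives, uniformly in $t$,
$$
q(\hat\theta(t),t)=-2\kappa\beta_yx+O_p(\Lambda\eta)\big(n^{-1/2}+|\beta_yx|\big).
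$$
The absolute value of the left side at $\hat\tau$ is no larger than at $\tau$. Therefore
$$
(2\kappa-o_p(1))\,|\beta_y(\hat\tau-\tau)|/n\le O_p(\Lambda\eta/\sqrt n),
$$
which proves the lemma. ∎

### G Convergence of the Estimator

*Proof of Theorem 1.* Lemmas 7 and 8 give $g(\hat\tau)-g(\tau)=O_p(\Lambda\eta/\sqrt n)$. Combining (7), Lemmas 5–7 and the identity $\Gamma_0\bar h_i=D_2z_i$, we obtain
$$
D_1^\top\hat\theta-\beta=\Sigma^{-1}\frac1n\sum_iz_i\varepsilon_i+o_p(n^{-1/2}). \tag{9}
$$

The matrices $R_1$ and $R_2$ are tree statistics that do not involve $\zeta$. Put $\Psi=n^{-1}\sum_{i\in\mathcal I}X_iX_i^\top$, which is well conditioned. Lemma 4(a) and (b) give
$$
R_1=T_2\Psi T_1^\top+o_p(n^{-1/2}),\qquad R_2=T_2\Psi^2T_2^\top+o_p(n^{-1/2}).
$$
Hence $R_1^\top R_2^{-1}R_1=T_1T_1^\top+o_p(n^{-1/2})$. The matrix $Q=T_1^\top(T_1T_1^\top)^{-1/2}$ is orthogonal, and the matrix square root is Lipschitz near $I$. Thus $Q_Z\hat\beta=D_1^\top\hat\theta+o_p(n^{-1/2})$, and (9) is the stated expansion. The $z_i$ are bounded, so Lyapunov's theorem gives the normal limit.

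By Lemma 6, $(\Gamma J(\hat\tau))^{-1}=D_1^{-\top}\Sigma^{-1}D_2^{-1}+o_p(1)$. The matrices $D_1$ and $D_2$ act as the identity on the coordinates $(\beta_0,\beta_w,\beta_y)$. It remains to show that $\hat\sigma^2$ is consistent.

Divide its numerator and denominator by $n^2$. Replacing $\hat\theta$ by $\theta^*$ costs $O_p(\Lambda/\sqrt n)$. By Lemma 4, the numerator is then
$$
\frac1{n^2}\sum_{ij}P_{ij}(\mu_i+\varepsilon_i)\big(\varepsilon_i+\beta_y(\bar\mu_i-\mu_j-\varepsilon_j)\big)+o_p(1)=\frac{\sigma^2}n\sum_i\delta_i+o_p(1).
$$
The denominator is $n^{-1}\sum_i\delta_i+o_p(1)$, and $n^{-1}\sum_i\delta_i\ge c$ by (3). ∎

### H Failure of Smoothing

*Proof of Theorem 2.* The bounds (3) hold under the stated conditions. Since $W$ is both a regressor and an instrument, $W^\top(Y-\tilde Z\tilde\beta)=0$. Equivalently,
$$
W^\top\tilde Z(\tilde\beta-\beta)=W^\top\varepsilon+\beta_yW^\top GY-\beta_yW^\top\tilde GY. \tag{10}
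$$
We have $\|Y\|=O_p(\sqrt n)$ and $\mathbb E\|\tilde G^\top W\|^2=\|\tilde G\|_F^2\le C$. The first and third terms on the right are therefore $O_p(\sqrt n)$, and $\|W^\top\tilde Z\|=O_p(n)$.

Put $\Xi=G(I-\beta_yG)^{-1}$. Its absolute row sums are bounded, so $\|\Xi\|_F^2\le Cn$. Taking means and variances over $W$ gives
$$
W^\top GY=\beta_wW^\top\Xi W+W^\top\Xi(\beta_0\mathbf 1+X\beta_x+\varepsilon)=\beta_w\operatorname{tr}\Xi+O_p(\sqrt n).
$$
All terms of the Neumann series for $\Xi$ are entrywise nonnegative, so $\operatorname{tr}\Xi\ge\beta_y\operatorname{tr}G^2$.

Let $B=\rho A$ be the binary network, with degrees $k_i$. By Cauchy–Schwarz,
$$
\operatorname{tr}G^2=\sum_{i,j:\,B_{ij}=1}\frac1{k_ik_j}\ge\frac{(\sum_{i,j}B_{ij})^2}{\sum_{i,j}B_{ij}k_ik_j}.
$$
With probability tending to one, $\sum_{i,j}B_{ij}\ge cn^2\rho$. The denominator has mean at most $Cn^2\rho(1+n\rho)^2$. Hence $\operatorname{tr}G^2=\Omega_p(1/\rho)$. Since $1/\rho\gg\sqrt n$, the right side of (10) has absolute value $\Omega_p(1/\rho)$. Dividing by $\|W^\top\tilde Z\|$ proves the theorem. ∎

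### I Necessity of a Diverging Degree

*Proof of Theorem 3.* Take $p=0$, $d=2$ and standard normal errors. Let the $X_i$ cycle through $\mathbf e_1,2\mathbf e_1,\mathbf e_2,2\mathbf e_2$, where $\mathbf e_1,\mathbf e_2$ are the coordinate vectors. Set $\beta_0=\beta_y=0$ and $\beta_x=\mathbf e_1$.

Then $\bar\mu_i\to5/3$ for positions on the first axis, and $\bar\mu_i=0$ on the second. The four limiting values of $z_i$ are linearly independent, so Assumption 1 holds. Let $\mathbf e_y$ be the coordinate vector of $\beta_y$, and put
$$
v=(\Sigma^{-1})_{yy}\to v_\infty>0,\qquad w=\Sigma^{-1}\mathbf e_y/v .
$$
Then $w_y=1$ and $w^\top\Sigma w=1/v$.

For $\lambda\in(0,1]$ and a sequence $t\to0$ with $t\ge n^{-1/2}$, define an alternative model by
$$
X_i'=X_i-\lambda t\bar\mu_i\mathbf e_1,\qquad \beta'=\beta+t\big((1-\lambda)w+\lambda\mathbf e_y\big).
$$
It satisfies Assumption 1 with the same limit of $\Sigma$, and it has $\beta'_y=t$. Its averaging matrix obeys $\|G'\|_F\le C$ and $\|G'\mu-\bar\mu\|_\infty\le Ct$.

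Expanding $(I-tG')^{-1}$ shows that, under the alternative, $Y$ is Gaussian with means
$$
\mu_i+t(1-\lambda)z_i^\top w+O(t^2).
$$
Its covariance differs from $I$ by $O(t)$ in Frobenius norm. Under the base model, $Y\sim\mathcal N(\mu,I)$.

Only edge probabilities between nodes on the first axis change. These are of order $\rho$ and change by $O(\rho\lambda t)$. Each dyad therefore contributes at most $C\rho\lambda^2t^2$ to the Kullback–Leibler divergence. In both models $N$ and $Y$ are independent, so the divergence of the alternative from the base model satisfies
$$
\mathrm{KL}\le\frac n2\Big(\frac{(1-\lambda)t}{\sqrt v}+Ct^2\Big)^2+Ct^2+Cn^2\rho\lambda^2t^2. \tag{11}
$$

For (a), take $t=n^{-1/2}$. For a sufficiently small fixed $\lambda$,
$$
\limsup\mathrm{KL}\le\frac{(1-\lambda)^2}{2v_\infty}+C\lambda^2<\frac1{2v_\infty}.
$$
If an estimator had the stated limit in both models, then $\sqrt n\hat\beta_y$ would converge to $\mathcal N(0,v_\infty)$ in one and $\mathcal N(1,v_\infty)$ in the other. These laws have divergence $1/(2v_\infty)$. Divergence cannot increase on passing to a statistic, and it is lower semicontinuous under weak convergence. This is a contradiction.

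For (b), take $\lambda=1$ and $t=h_n/\sqrt n$, where $h_n\to\infty$ so slowly that $h_n^2n\rho\to0$ and $h_n^4/n\to0$. Then (11) tends to zero, and by Pinsker's inequality so does the total variation distance. The two values of $\beta_y$ differ by $h_n/\sqrt n$, so no estimator is $\sqrt n$-consistent in both models. ∎
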